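# The Gap Between ADMM and the ADMM Flow in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every solvable problem with continuously differentiable convex terms, the continuous limit of the alternating direction method of multipliers (ADMM) has objective error $O(1/t)$. We study how much of this rate the unaveraged iterates retain when the problem and the penalty are fixed. With $m$ linear constraints, the critical exponent $p$ for which the error can exceed $k^{-p}$ on a set of iterations of density one is $\frac12+(1+o(1))\frac{\log m}{m}$ as $m\to\infty$. The lower bound on the error comes from explicit problems that are slow for every penalty. The matching upper bound comes from a residual estimate valid for every firmly nonexpansive iteration in $\mathbb R^m$ with a fixed point. We also prove that a $\nu$-Hölder gradient in the second block guarantees objective error $O(1/k)$ if and only if $\nu\ge\sqrt5-2$.

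## I. INTRODUCTION

A differential equation obtained as the limit of an algorithm is often easier to analyze than the algorithm, and its convergence rate is then read as a prediction. This reading exchanges two limits, since the equation describes small steps over a bounded time interval, whereas a rate describes a fixed step over unbounded time. We measure the cost of this exchange for ADMM. The iterates can carry a weakly damped rotation between the primal variable and the multiplier, which the continuous limit does not see. Its effect on the rate is governed by the dimension and by the smoothness of the objective.

### A. Related work

Consider the problem

$$\min_{x,z}\ f(x)+g(z)\quad\text{subject to}\quad z=Ax, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, and let $V(x)=f(x)+g(Ax)$. For a penalty $\rho>0$, ADMM in scaled form [2] reads

$$\begin{aligned}
x_{k+1}&=\arg\min_x\ f(x)+\tfrac\rho2\|Ax-z_k+u_k\|^2,\\
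z_{k+1}&=\arg\min_z\ g(z)+\tfrac\rho2\|Ax_{k+1}-z+u_k\|^2,\\
u_{k+1}&=u_k+Ax_{k+1}-z_{k+1}.
\end{aligned}\tag{2}$$

França, Robinson and Vidal [1] studied (2) for continuously differentiable convex $f$ and $g$. Setting $t=k/\rho$ and letting $\rho\to\infty$, they obtained the *ADMM flow*

$$A^TA\,\dot X+\nabla V(X)=0. \tag{3}$$

They proved that each trajectory satisfies $V(X(t))-\min V\le C/t$ [1, Theorem 7], and compared this with the $O(1/k)$ rate of ADMM.

For the objective, that discrete rate is known for averages of the iterates [3, 5]. For the iterates themselves, the residual is $O(k^{-1/2})$ [4], and Davis and Yin [5] proved that the residual and the objective error are $o(k^{-1/2})$. For each $p>1/2$ they also gave a problem with residual $\Omega(k^{-p})$; see [6] for an earlier example concerning resolvents. Their problem is nonsmooth and infinite dimensional, so it lies outside the setting of [1].

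The finite-dimensional lower bounds of order $k^{-1/2}$ that we know choose the problem after the iteration count. This is the case for the proximal point method in [7], and for ADMM in the recent work of Chen, Sun, Yuan, Zhang and Zhao, who point out the distinction [8, Remark 1]. Such families leave room for a bound $C/k$ with a problem-dependent constant, which is the form of the bound for (3).

When one gradient is Lipschitz continuous, Davis and Yin [9] obtained the rate $o(1/k)$ for the best iterate of Douglas–Rachford splitting, and for the last iterate under a step size restriction. Liu and Hu [10] found exact last-iterate bounds on a range of step sizes.

We use several known ideas. ADMM is a firmly nonexpansive iteration [11]. Douglas–Rachford splitting spirals on two nearly parallel lines [12], and Davis and Yin [5] take infinite direct sums of such spirals. Our construction instead fits infinitely many spirals into one plane. To pass from averages to the last iterate, we adapt the comparison of nested averages of Shamir and Zhang [13].

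### B. Paper contributions

We say that a property holds for *almost all* $k$ if the exceptions have natural density zero. Let $p_m$ be the infimum of the exponents $p$ for which some run of (2), on some problem with $z\in\mathbb R^m$ satisfying Assumption 1 below, obeys

$$V(x_k)-\min V\ge k^{-p}\quad\text{for almost all }k. \tag{4}$$

The flow suggests $p_m\ge1$. Our main result, Theorem 9, is that

$$p_m=\frac12+\frac{\log m+O(\log\log m)}{m}\qquad(m\to\infty).$$

The same law holds for the residual, with a lower bound at every iteration. Hence the residual bound $\Omega(k^{-1/2-\epsilon})$ of [5] can be realized in finite dimension, and the least dimension that allows it is $(1+o(1))\,\epsilon^{-1}\log(1/\epsilon)$ as $\epsilon\to0$. Each of our examples is slow for all $\rho>0$ at once, so moving closer to the continuous limit does not restore its rate.

Our second result identifies the smoothness that does restore it. Suppose that $\nabla g$ is $\nu$-Hölder continuous, and put

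$$\alpha(\nu)=\frac{(1+\nu)^2}{2(1-\nu)}.$$

This exponent equals one at $\nu=\sqrt5-2$. Theorem 6 gives objective error $O(k^{-\alpha(\nu)})$ below this threshold and $O(1/k)$ from the threshold on, for every penalty. Below the threshold, Theorem 8 shows that the bound is attained infinitely often, up to a constant, by one problem with $n=1$ and $m=2$.

### C. Notation

Norms are Euclidean and logarithms are natural. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, the penalty and the initial point, but not on iteration indices or scales. We work under the hypotheses used in [1] for the rate of (3).

**Assumption 1.** Both $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^m\to\mathbb R$ are convex and of class $C^1$, the matrix $A$ has rank $n$, and $V$ attains its minimum $V^\star$ at a point $x^\star$.

The state, the residual and the chord lengths of a run are

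$$s_k=z_k+u_k,\qquad d_k=s_{k+1}-s_k=Ax_{k+1}-z_k,\qquad D_j(k)=\|s_{k+j}-s_k\|.$$

## II. A REVIEW OF THE DISCRETE DYNAMICS

This section collects standard facts [4, 5, 11] in the form that we need.

We first normalize the problem. Dividing $f$ and $g$ by $\rho$ gives $\rho=1$. After a translation and the subtraction of constants, $x^\star=0$ and $f(0)=g(0)=0$. With $u^\star=\nabla g(0)$, we then replace $g$, $f$ and $u_k$ by $g-\langle u^\star,\cdot\rangle$, $f+\langle u^\star,A\,\cdot\rangle$ and $u_k-u^\star$. These operations preserve (2) and $d_k$, and change the objective error only by the factor $\rho$. In Sections II and III we may thus assume that $\rho=1$ and that $f,g\ge0$ vanish at the origin.

Set $R=\|s_1\|$ and $G_k=f(x_{k+1})+g(z_k)$. For $k\ge1$, the optimality conditions in (2) are

$$\nabla g(z_k)=u_k,\qquad \nabla f(x_{k+1})=-A^T(u_k+d_k). \tag{5}$$

**Lemma 2.** *For all $k,l\ge1$,*

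$$\langle s_l-s_k,d_l-d_k\rangle+\|d_l-d_k\|^2\le-\langle z_l-z_k,u_l-u_k\rangle\le0, \tag{6}$$

$$\langle s_k,d_k\rangle+\|d_k\|^2\le-G_k\le0. \tag{7}$$

*Proof.* Write $\Delta$ for the difference between indices $l$ and $k$. By (5) and $Ax_{k+1}=z_k+d_k$, monotonicity of the two gradients gives $\langle\Delta z+\Delta d,\Delta u+\Delta d\rangle\le0$ and $\langle\Delta z,\Delta u\rangle\ge0$. This is (6). Convexity gives $G_k\le-\langle z_k+d_k,u_k+d_k\rangle+\langle z_k,u_k\rangle$, which is (7). ∎

Expanding squares, we obtain

$$D_j(k+1)^2+\|d_{k+j}-d_k\|^2+2\langle z_{k+j}-z_k,u_{k+j}-u_k\rangle\le D_j(k)^2, \tag{8}$$

$$\|d_k\|^2+2G_k\le\|s_k\|^2-\|s_{k+1}\|^2,\qquad 0\le-\langle s_k,d_k\rangle\le\|s_k\|^2-\|s_{k+1}\|^2. \tag{9}$$

Thus $\|s_k\|$, $\|d_k\|$ and $D_j(k)$ are nonincreasing in $k$, and $D_j(k)\le j\|d_k\|$. Since $\langle z_k,u_k\rangle\ge0$, we also have $\|z_k\|,\|u_k\|\le\|s_k\|\le R$.

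By (7), $G_k\le R\|d_k\|$. As $g$ is Lipschitz on bounded sets,

$$V(x_{k+1})=G_k+g(z_k+d_k)-g(z_k)\le C\|d_k\|.$$

If (4) holds, then every interval $(k,2k]$ with $k$ large contains an index $l$ with $V(x_l)\ge l^{-p}$. Since $\|d_k\|\ge\|d_{l-1}\|$, we conclude that

$$\text{(4) implies}\quad\liminf_{k\to\infty}k^p\|d_k\|>0. \tag{10}$$

## III. CONVERGENCE ANALYSIS

We now prove the two upper bounds.

### A. Dependence on the dimension

A bounded trajectory whose speed is much larger than $1/k$ must turn, and so it uses at least two directions. We show that the directions used at suitably separated times are almost orthogonal. The orthogonality comes from the following estimate.

**Lemma 3.** *For all $K,l\ge1$,*

$$\sum_{i=K}^{4K-1}|\langle d_i,s_l\rangle|\le4R^2+12RK\|d_l\|.$$

*Proof.* By (6), $\langle d_i,s_l\rangle\ge\langle d_i,s_i\rangle-2R\|d_l\|$. By (9), the negative parts of the numbers $\langle d_i,s_l\rangle$ therefore sum to at most $R^2+6RK\|d_l\|$. Their signed sum is $\langle s_{4K}-s_K,s_l\rangle\le2R^2$. The sum of absolute values is the signed sum plus twice the sum of the negative parts. ∎

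The next lemma finds two independent chords at each time scale, placed where a prescribed weight is small.

**Lemma 4.** *Suppose that $\|d_k\|\ge ck^{-p}$ for all $k\ge1$, where $1/2<p<1$. Let $0<\gamma\le1/25$ satisfy $p<(1-\gamma)(1-2\gamma)$. For all sufficiently large $K$ and all weights $\chi_K,\dots,\chi_{4K-1}\ge0$, there are integers $k\in[K,2K)$ and $j\in[1,K]$ such that the chords*

$$v=s_{k+j}-s_k,\qquad v'=s_{k+2j}-s_{k+j}$$

*have the following properties:*

1. $|\langle v,v'\rangle|\le(1-\gamma)\|v\|\|v'\|$;
2. $\|v\|\ge\|v'\|\ge K^{1/2-2\gamma}\|d_k\|$;
3. $\sum_{i=k}^{k+2j-1}\chi_i\le K^{p+\gamma-1}\|v'\|\sum_{i=K}^{4K-1}\chi_i$.

*Proof.* All $o(1)$ terms refer to $K\to\infty$ and are uniform in the weights. Let $J=\lceil2K^{1/2-\gamma}\rceil$, and let $\mathcal J$ be the set of powers of two in $[1,K^{1-2\gamma}]$.

*Choice of $k$.* If a nonincreasing sequence $y_k$ varies by $O(\log K)$ on $[K,3K]$, then $\sum_{k=K}^{2K-1}(y_k-y_{k+j})=O(j\log K)$ for $j\le K$. Apply this to $\log\|d_k\|$ with lag $J$, and to $\log(D_j(k)+K^{-2})$ with lag $j\in\mathcal J$. By Markov's inequality, all but $O(K^{1-\gamma}\log K)$ indices $k\in[K,2K)$ satisfy

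$$\|d_{k+J}\|\ge\exp(-JK^{\gamma-1})\,\|d_k\|, \tag{11}$$

$$D_j(k+j)+K^{-2}\ge\exp(-K^{-\gamma})\,D_j(k)\quad\text{for all }j\in\mathcal J. \tag{12}$$

The mean over $k\in[K,2K)$ of $\sum_{j\in\mathcal J}j^{-1}\sum_{i=k}^{k+2j-1}\chi_i$ is at most $2|\mathcal J|K^{-1}\sum_i\chi_i$. Hence at least half of these indices satisfy

$$\sum_{i=k}^{k+2j-1}\chi_i\le\frac{4j|\mathcal J|}{K}\sum_{i=K}^{4K-1}\chi_i\quad\text{for all }j\in\mathcal J. \tag{13}$$

Fix an index $k$ satisfying (11)–(13).

*Choice of $j$.* Let $j$ maximize $D_j(k)/j^{1-\gamma}$ over all powers of two. A maximizer exists because $D_j(k)\le2R$ and $D_1(k)>0$. Put $D=D_j(k)$. Comparison with lag one gives

$$D\ge j^{1-\gamma}\|d_k\|. \tag{14}$$

Thus $j^{1-\gamma}\le CK^p$, so $j\in\mathcal J$ for large $K$.

For $i\le J$, the Cauchy–Schwarz inequality, (8) with lag one, and (11) give

$$\|d_{k+i}-d_k\|^2\le J\big(\|d_k\|^2-\|d_{k+J}\|^2\big)\le2J^2K^{\gamma-1}\|d_k\|^2=o(1)\,\|d_k\|^2.$$

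Hence $D_i(k)=(1-o(1))\,i\|d_k\|$ for $i\le J$. Doubling any lag up to $K^{1/2-\gamma}$ therefore increases the maximized ratio, and so $j>K^{1/2-\gamma}$.

Since $D\ge cK^{-p}$, (12) gives $\|v'\|=(1-o(1))D$, while $\|v'\|\le\|v\|=D$. Property 2 now follows from (14). Property 3 follows from (13), because $|\mathcal J|=O(\log K)$ and, by (14),

$$j\le j^\gamma D/\|d_k\|\le CK^{p+\gamma-2\gamma^2}D.$$

*The angle.* Maximality gives $\|v+v'\|\le2^{1-\gamma}D$. The cosine of the angle between $v$ and $v'$ is therefore at most $2\cdot4^{-\gamma}-1+o(1)$, which is less than $1-\gamma$ for large $K$.

It remains to show that this cosine is positive. Let $w_i=s_{k+(i+1)j/2}-s_{k+ij/2}$ for $0\le i\le3$. By monotonicity of the chord lengths and maximality of $j$,

$$\|w_i\|\le D_{j/2}(k)\le2^{\gamma-1}D,\qquad \|w_i+w_{i+1}\|\ge\|v'\|\quad(i\le2).$$

The parallelogram law gives $\|w_{i+1}-w_i\|^2\le(4^\gamma-1+o(1))D^2$. Since $v'-v=(w_1-w_0)+2(w_2-w_1)+(w_3-w_2)$ and $4^\gamma<17/16$, we get $\|v'-v\|<\|v\|$. Thus $\langle v,v'\rangle>0$, which completes the proof of property 1. ∎

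**Theorem 5.** *Let Assumption 1 hold, let $P=\lfloor m/2\rfloor$, and let $p\in(1/2,1)$ satisfy*

$$(2p)^P(2p-1)<2-2p. \tag{15}$$

*Then every run of ADMM satisfies $\liminf_{k\to\infty}k^p\|d_k\|=0$. In particular, (4) fails.*

*Proof.* Suppose otherwise. As $\|d_k\|$ is nonincreasing, we then have $\|d_k\|\ge ck^{-p}$ for all $k\ge1$. By (15), we can choose $\tau$ with

$$\tau>2p,\qquad\tau^P\big(p-\tfrac12\big)<1-p. \tag{16}$$

Fix a small $\gamma>0$, let $M$ be large, and put $K_r=\lceil M^{\tau^r}\rceil$ for $0\le r\le P$.

We choose two unit vectors at each scale, in the order $r=P,P-1,\dots,0$. At scale $K=K_r$, apply Lemma 4 with

$$\chi_i=\sum_w|\langle d_i,w\rangle|,$$

where $w$ ranges over the unit vectors already chosen, and normalize the two resulting chords.

Consider a vector $w$ chosen at a larger scale $K'$, and let $l\in[K',2K')$ be the base index selected there. Then $w$ is a normalized difference of two states with indices at least $l$. By property 2, this difference has norm at least $K'^{\,1/2-2\gamma}\|d_l\|$. Lemma 3 gives

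$$\sum_{i=K}^{4K-1}|\langle d_i,w\rangle|\le\frac{C(1+K\|d_l\|)}{K'^{\,1/2-2\gamma}\|d_l\|}\le CK'^{\,2\gamma-1/2}\big(K'^{\,p}+K\big).$$

Each new chord is a sum of vectors $d_i$ with $k\le i<k+2j$. By property 3, the inner product of either new unit vector with any previously chosen one is, in absolute value, at most

$$C\max_{K'}\ K^\gamma K'^{\,2\gamma}\big(K^{p-1}K'^{\,p-1/2}+K^pK'^{\,-1/2}\big).$$

Here $cK^\tau\le K'\le CK^{\tau^P}$. By (16), this bound tends to zero as $M\to\infty$, provided $\gamma$ was chosen small enough.

The Gram matrix of the $2P+2$ unit vectors thus differs by $o(1)$ from a block diagonal matrix with $2\times2$ blocks. By property 1, the eigenvalues of each block are at least $\gamma$. The vectors are therefore linearly independent for large $M$, which contradicts $2P+2>m$. The last assertion follows from (10). ∎

We add two remarks on the scope of this theorem.

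- The residual estimate uses only (6) and (7) with zero right-hand sides. It therefore holds for $s_{k+1}=T(s_k)$ whenever $T:\mathbb R^m\to\mathbb R^m$ is firmly nonexpansive and has a fixed point. This includes the proximal point method and Douglas–Rachford splitting for maximal monotone operators.
- The lower limit cannot be replaced by a limit when $m\ge2$. For each $p>1/2$, Theorem 8 gives a planar problem whose error exceeds $k^{-p}$ infinitely often.

### B. Dependence on the smoothness

**Theorem 6.** *Let Assumption 1 hold, and suppose that $\|\nabla g(z)-\nabla g(z')\|\le L\|z-z'\|^\nu$ for all $z,z'$, where $0<\nu\le1$. For every $\rho>0$ and all $k\ge2$,*

$$V(x_k)-V^\star\le\begin{cases}Ck^{-\alpha(\nu)},&\nu<\sqrt5-2,\\ Ck^{-1},&\nu\ge\sqrt5-2.\end{cases}$$

*The constant depends only on $\nu$, $L$, $\rho$ and $\|s_1-Ax^\star-\nabla g(Ax^\star)/\rho\|$.*

*Proof.* Use the normalization of Section II and let $q=1+1/\nu$. We have

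$$c\|\nabla g(z')-\nabla g(z)\|^q\le g(z')-g(z)-\langle\nabla g(z),z'-z\rangle\le C\|z'-z\|^{1+\nu}.$$

The upper bound follows by integration. For the lower bound, apply the upper bound around $z'$ to the nonnegative function $g-g(z)-\langle\nabla g(z),\cdot-z\rangle$ and minimize.

With $\Phi_k=G_k+\langle u_k,d_k\rangle$, these inequalities give

$$\begin{gathered}\|u_l-u_k\|^q\le C\langle z_l-z_k,u_l-u_k\rangle,\qquad\|u_k\|^q\le CG_k,\\ V(x_{k+1})\le\Phi_k+C\|d_k\|^{1+\nu}.\end{gathered} \tag{17}$$

Smoothness will be used only through (17). Since $\|u_k\|,\|d_k\|\le R$, these estimates persist when $\nu$ is decreased. We may therefore assume $\nu\le\sqrt5-2$, so that $\alpha=\alpha(\nu)\le1$ and $\beta=\alpha/(1+\nu)<1$.

*Step 1: chord inequalities.* Summing (8) and using (17), we find

$$\sum_{k\ge K}\big(\|d_{k+h}-d_k\|^2+c\|u_{k+h}-u_k\|^q\big)\le D_h(K)^2. \tag{18}$$

By convexity and (5), $G_i-G_k\le-\langle d_i,Ax_{i+1}-Ax_{k+1}\rangle-\langle u_i,d_i-d_k\rangle$. Substituting $Ax_{k+1}=s_{k+1}-u_k$ gives

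$$\Phi_i-\Phi_k\le-\langle d_i,s_{i+1}-s_{k+1}\rangle+\langle u_i-u_k,d_i+d_k\rangle.$$

Fix a large $K$ and put $\delta=\|d_K\|$. For $i,k\ge K$ it follows that

$$\Phi_i-\Phi_k\le\tfrac12\|s_i-s_{k+1}\|^2-\tfrac12\|s_{i+1}-s_{k+1}\|^2+2\delta\|u_i-u_k\|. \tag{19}$$

Summation over $k<i\le k+j$ yields

$$\tfrac12D_j(k+1)^2\le\sum_{h=1}^j\big(\Phi_k-\Phi_{k+h}+2\delta\|u_{k+h}-u_k\|\big). \tag{20}$$

*Step 2: the residual.* Take $j=\lceil\sqrt K/16\rceil\le\sqrt K/8$ and average (20) over $k\in[K,2K)$. The differences of $\Phi$ telescope, and $|\Phi_k|\le2R\delta$. By (18) and Hölder's inequality, the mean of $\|u_{k+h}-u_k\|$ is at most $C(j^2\delta^2/K)^{1/q}\le C\delta^{2/q}$. Hence

$$\big(D_j(2K)/j\big)^2\le C\big(\delta K^{-1}+\delta^{1+2/q}K^{-1/2}\big).$$

Next, average the inequality $j\|d_k\|\le D_j(k)+\sum_{h<j}\|d_{k+h}-d_k\|$ over $k\in[2K,3K)$. By (18), the mean of each term in the last sum is at most $j\delta/\sqrt K\le\delta/8$. Therefore

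$$\|d_{3K}\|\le\tfrac18\delta+C\delta^{1/2}K^{-1/2}+C\delta^{1/2+1/q}K^{-1/4}\le\tfrac14\|d_K\|+CK^{-\beta}.$$

The last step uses Young's inequality and $\beta=1/(2-4/q)<1$. Since $3^\beta<4$, iteration and monotonicity give $\|d_k\|\le Ck^{-\beta}$.

*Step 3: shorter chords.* Put $E=K^{-\alpha}$, so that $\delta\le CE^{1-1/q}$ and $KE\ge1$. Young's inequality and (17) give $|\Phi_k|\le CG_k+\|d_k\|^{1+\nu}$. By (9) and Step 2,

$$\sum_{k=K}^{7K}|\Phi_k|\le CKE. \tag{21}$$

For $1\le j\le K$, define $Y_j(k)=(jE)^{-1}\max_{h\le j}D_h(k)^2$. Let $T\in\{K,3K\}$ and average (20) with the weights

$$\omega_k=K^{-2}\big(K-|k-T-K|\big)_+.$$

These weights sum to one and satisfy $\omega_k\le1/K$ and $|\omega_k-\omega_{k-h}|\le h/K^2$. For $h\le j$, (21) and (18) give

$$\sum_k\omega_k(\Phi_k-\Phi_{k+h})\le CE\frac jK,\qquad\delta\sum_k\omega_k\|u_{k+h}-u_k\|\le CE\Big(\frac jKY_j(T)\Big)^{1/q}.$$

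Applying these bounds to every lag up to $j$, we obtain

$$Y_j(T+2K)\le C\Big[\frac jK+\Big(\frac jKY_j(T)\Big)^{1/q}\Big].$$

Initially $(j/K)Y_j(K)\le4R^2/(KE)\le C$. Hence $Y_j(3K)\le C$, and then

$$Y_j(5K)\le C(j/K)^{1/q}. \tag{22}$$

*Step 4: the last iterate.* Let $N\in[5K,6K]$, and let $\bar\Phi_j$ be the mean of $\Phi_i$ over $[N,N+j)$. For $2j\le K$, average (19) over $i\in[N,N+j)$ and $k\in[N,N+2j)$. The squared distances telescope in $i$ and contribute at most $EY_{2j}(N)$. Grouping the pairs by $|i-k|$ and using (18), we see that the mean of $\|u_i-u_k\|^q$ is at most $CEY_{2j}(N)$. Thus, by (22),

$$\bar\Phi_j-\bar\Phi_{2j}\le CE\big(Y_{2j}(N)+Y_{2j}(N)^{1/q}\big)\le CE(j/K)^{1/q^2}.$$

Let $J$ be the largest power of two not exceeding $K$. Summing over $j=1,2,4,\dots,J/2$ gives $\Phi_N\le\bar\Phi_J+CE$, and $\bar\Phi_J\le CE$ by (21). By (17) and Step 2, $V(x_{N+1})\le CN^{-\alpha}$.

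Every large $N$ lies in some interval $[5K,6K]$. The remaining indices are covered by (17) and $|\Phi_k|\le2R^2$. ∎

## IV. SLOW EXAMPLES

Throughout this section $0<\nu<\sqrt5-2$, so that $\alpha=\alpha(\nu)\in(1/2,1)$. We keep $q=1+1/\nu$, and the penalty $\rho>0$ is arbitrary.

### A. A planar problem

Choose $0<b_1\le4^{-1/\nu}$ and define

$$b_{j+1}=b_j^{2/\nu},\quad a_j=b_j^\nu,\quad\theta_j=b_j^{(1-\nu)/2},\quad h_j=\theta_ja_j,\quad\sigma_j=h_j^\nu,\quad N_j=\theta_j^{-2}.$$

At stage $j$ the state will rotate by about $\theta_j$ per step, at a radius of order $a_j$, for a time of order $N_j$. We have $\theta_j\le1/2$ and

$$b_j=\theta_j^2a_j,\quad\frac{h_j}{\sigma_j}=\theta_j^{1+\nu},\quad\frac{a_j}{\sigma_j}=\theta_j^\nu,\quad\sigma_jh_j=\sigma_j^q=N_j^{-\alpha},\quad\sigma_{j+1}=b_j^{1+\nu}\le\frac{b_j}4. \tag{23}$$

Let $\psi$ and $\phi_j$ be the even convex functions that vanish at zero and satisfy, for $t\ge0$,

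$$\psi'(t)=\min\{1,t\},\qquad\phi_j'(t)=a_j\min\Big\{1,\frac{(t-b_j)_+}{b_j}\Big\}+\sigma_j\min\Big\{1,\frac{(t-b_j)_+}{h_j}\Big\}.$$

The planar problem is

$$f=0,\qquad A=\begin{pmatrix}1\\0\end{pmatrix},\qquad g(\xi,\zeta)=\psi(\zeta)+\sum_{j\ge1}\phi_j(\zeta-\theta_j\xi). \tag{24}$$

By (23), the terms after stage $j$ exert only a small force:

$$\sum_{i>j}\sup|\phi_i'|\le2\sum_{i>j}\sigma_i\le b_j. \tag{25}$$

In particular, $g$ is convex and $C^1$. Moreover,

$$\|\nabla g(z)-\nabla g(z')\|\le C\sum_\ell\ell^\nu\min\{1,\|z-z'\|/\ell\},$$

where $\ell$ runs through $1,h_1,b_1,h_2,b_2,\dots$. Each of these scales is at most half the preceding one. Splitting the sum at $\ell=\|z-z'\|$ bounds it by two geometric series, so $\nabla g$ is globally $\nu$-Hölder continuous.

We have $V(x)=\sum_j\phi_j(\theta_jx)$ and $V^\star=V(0)=0$. If $2\theta_j\le\epsilon\le1$ and $|x|\ge\epsilon a_j$, then $\theta_j|x|-b_j\ge\epsilon h_j/2$. Integrating the second term of $\phi_j'$ gives

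$$V(x)\ge\tfrac18\epsilon^2\sigma_jh_j=\tfrac18\epsilon^2N_j^{-\alpha}. \tag{26}$$

**Lemma 7.** *Run ADMM on (24) with any $\rho>0$ and any $(z_0,u_0)$ such that $A^Tz_0\ne0$. There are constants $\eta\in(0,1)$ and $C$ such that, for all large $j$, all $K\le\eta N_j$ and all $\epsilon\in[2\theta_j,1]$,*

$$\#\big\{1\le k\le K:\ V(x_k)<\tfrac18\epsilon^2N_j^{-\alpha}\big\}\le C\big(\epsilon K+N_j^\alpha\big).$$

*Proof.* Write $z_k=(\xi,\zeta)$ and $u_k=(\lambda,\mu)$. The updates (2) give

$$x_{k+1}=\xi-\lambda,\qquad s_k=(\xi+\lambda,\zeta+\mu),\qquad s_{k+1}=(\xi,\mu). \tag{27}$$

In particular, $s_1\ne0$. For $k\ge1$ we have $\rho u_k=\nabla g(z_k)$, that is,

$$\rho\lambda=-\sum_i\theta_i\phi_i',\qquad\rho\mu=\psi'(\zeta)+\sum_i\phi_i',$$

where $\phi_i'$ is evaluated at $\zeta-\theta_i\xi$. If $\phi_i'=0$ for all $i<j$, these equations and (25) give

$$\rho|\lambda+\theta_j\mu|\le\theta_j(|\zeta|+b_j). \tag{28}$$

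Recall from Section II that $\|s_k\|$ is nonincreasing and bounds both $\|z_k\|$ and $\|u_k\|$.

*Step 1: no scale is skipped.* We claim that

$$\|s_k\|\le C\|s_{k+1}\|\quad\text{for all }k\ge1. \tag{29}$$

If $|\zeta|\ge|\xi|$, every nonzero $\phi_i'$ has the sign of $\zeta$. Then $\rho|\mu|\ge|\psi'(\zeta)|\ge c|\zeta|$, because $\zeta$ is bounded along the run. In all cases, therefore, $|\zeta|\le C(|\xi|+|\mu|)$.

If $\lambda\ne0$, let $j$ be the first index with $\phi_j'\ne0$. Then $b_j\le|\zeta|+|\xi|$, and (28) gives $|\lambda|\le C(|\xi|+|\mu|)$. Together with (27), this proves (29).

*Step 2: rotation.* Fix a large $j$ and drop it from the notation. Let $\kappa=1/(2\rho+2)$ and suppose that $\|s_k\|\le\kappa\sigma$. For $i<j$ we have $|\zeta-\theta_i\xi|\le\sigma\le b_i$, so $\phi_i'=0$. With $t=\zeta-\theta\xi$, the equation for $\mu$ gives

$$|\phi'(t)|\le(\rho+1)\|s_k\|+b<\sigma.$$

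The second term of $\phi'$ has thus not reached its maximum, so $(|t|-b)_+\le(h/\sigma)|\phi'(t)|$. If $\|s_k\|\le\kappa a$, the same estimate gives $|\phi'(t)|<a$, so the first term has not reached its maximum either. Consequently,

$$|t|\le2b+C\theta^{1+\nu}\|s_k\|\ \text{ if }\|s_k\|\le\kappa\sigma,\qquad|t|\le2b\ \text{ if }\|s_k\|\le\kappa a. \tag{30}$$

Put $e_k=b+|t|+\theta^2\|s_k\|$. By (28), $\lambda=-\theta\mu+O(e_k)$, and by definition $\zeta=\theta\xi+O(e_k)$. Identifying $\mathbb R^2$ with $\mathbb C$, we get $s_k=(1+\mathrm i\theta)s_{k+1}+O(e_k)$ from (27). Hence

$$s_{k+1}=\exp(-\mathrm i\theta)\,s_k+O(e_k),\qquad x_{k+1}=\operatorname{Re}s_k+O(\theta\|s_k\|+e_k). \tag{31}$$

*Step 3: weak damping.* For large $j$ we have $\|s_1\|>\kappa a$. By (29), the first state with $\|s_k\|\le\kappa a$, if there is one, has norm at least $ca$. From then on $e_k\le4b=4a/N$, so by (31) the norm drops by at most $Ca/N$ per step. There is therefore an $\eta\in(0,1)$, independent of $j$, such that

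$$\|s_k\|\ge\eta a\quad\text{for }1\le k\le\eta N. \tag{32}$$

*Step 4: counting.* By (26), it suffices to count the indices $1\le k\le K$ with $|x_{k+1}|<\epsilon a$.

Consider first those with $\|s_k\|>\kappa\sigma$. By (27) and (29), $\kappa\sigma\le C(a+\|u_k\|)$. Since $a/\sigma\to0$ as $j\to\infty$, this forces $\|u_k\|\ge c\sigma$. By (9) and (17), $\sum_k\|u_k\|^q<\infty$. The number of these indices is thus at most $C\sigma^{-q}=CN^\alpha$.

The indices $k\le K$ with $\|s_k\|\le\kappa\sigma$ form an interval. On it, (30) and (32) give $e_k\le C\theta^{1+\nu}\|s_k\|$. By (31), the argument of $s_k$ decreases at each step by an amount between $\theta/2$ and $2\theta$. Also by (31) and (32), $|x_{k+1}|<\epsilon a$ implies $|\cos\arg s_k|\le C\epsilon$. Each half-turn contains at most $C\epsilon/\theta$ such indices, and the interval meets at most $C(K\theta+1)$ half-turns. Their total number is at most $C(\epsilon K+N^{1/2})$. Since $\alpha>1/2$, the lemma follows. ∎

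### B. Interleaving planar problems

The time scales $N_j$ of one planar problem are far apart. We fill the gaps with further copies.

**Theorem 8.** *Let $0<\nu<\sqrt5-2$ and $n\ge1$, and put $\tau=(2/\nu)^{1/n}$. There is a problem satisfying Assumption 1, with $m=2n$, $f=0$, $A^TA=I$ and $\nabla g$ globally $\nu$-Hölder continuous, that has the following properties. For every $\rho>0$ and every $(z_0,u_0)$ such that $A^Tz_0$ has no zero entry:*

1. *$\limsup_{k\to\infty}k^{\alpha(\nu)}\big(V(x_k)-V^\star\big)>0$;*
2. *if $\tau\alpha(\nu)<1$, then (4) holds for every $p>\tau\alpha(\nu)$.*

*Proof.* Take the direct sum of $n$ problems (24), with $b_1=4^{-\tau^r/\nu}$ in block $r=0,\dots,n-1$. ADMM acts on each block separately, and $V$ is the sum of the nonnegative block objectives. Lemma 7 therefore applies to $V$ with the scales of any block, and we may take the same $\eta$ and $C$ for all blocks.

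For the first claim, take $K=\lfloor\eta N_j\rfloor$ in one block and a small fixed $\epsilon$. Since $\alpha<1$, the count in Lemma 7 is less than $K/2$ for large $j$. Some $k\in[K/2,K]$ then has $V(x_k)\ge cN_j^{-\alpha}\ge ck^{-\alpha}$.

For the second claim, list the scales $N_j$ of all blocks in increasing order. Since $\tau^n=2/\nu$, each is the $\tau$-th power of its predecessor. Given a large $K$, let $N$ be the first scale with $\eta N\ge K$. Then $K\le N\le CK^\tau$.

Apply Lemma 7 with $\epsilon=1/\log K$, which exceeds $2N^{-1/2}$. All but $C(K/\log K+K^{\tau\alpha})=o(K)$ indices $k\le K$ satisfy

$$V(x_k)\ge cK^{-\tau\alpha}(\log K)^{-2}.$$

For $p>\tau\alpha$ and large $K$, the right-hand side exceeds $k^{-p}$ whenever $k\ge K/\log K$. The exceptions to (4) therefore have density zero. ∎

Three consequences are worth recording.

- Theorem 6 and the first claim show that a $\nu$-Hölder gradient of $g$ guarantees the rate $O(1/k)$ exactly when $\nu\ge\sqrt5-2$. Below this threshold, the bound $O(k^{-\alpha(\nu)})$ cannot be improved even to $o(k^{-\alpha(\nu)})$.
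- For $n=7$ and $\nu=1/25$ we have $\tau\alpha(\nu)<0.99$. Seven variables and fourteen constraints thus suffice for an error of at least $k^{-0.99}$ at almost all iterations, whatever the penalty.
- Since $A^TA=I$, the ADMM flow of these problems is the ordinary gradient flow of $V$.

### C. The critical exponent

Recall the definition of $p_m$ from (4). Let $p_m^{\rm res}$ be defined in the same way, with (4) replaced by $\liminf_kk^p\|d_k\|>0$.

**Theorem 9.** *There is an absolute constant $C$ such that, for all sufficiently large $m$,*

$$\frac12+\frac{\log m-\log\log m-C}{m}\ \le\ p_m^{\rm res}\ \le\ p_m\ \le\ \frac12+\frac{\log m+C}{m}.$$

*Proof.* The middle inequality is (10). Let $P=\lfloor m/2\rfloor$.

For the left inequality, put $y=(\log P-\log\log P-1)/P$ and $p=(1+y)/2$. For large $P$,

$$(2p)^P(2p-1)\le y\exp(Py)\le1/e<1-y=2-2p.$$

Theorem 5 excludes this exponent, and hence all smaller ones. Thus $p_m^{\rm res}\ge(1+y)/2$.

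For the right inequality, apply Theorem 8 with $n=P$ and $\nu=1/P$. If $m$ is odd, append a zero row to $A$ and a coordinate on which $g$ does not depend. Then

$$\tau\alpha(\nu)=(2P)^{1/P}\,\frac{(1+1/P)^2}{2(1-1/P)}=\frac12+\frac{\log P+O(1)}{2P}.$$

This is less than one for large $P$, so it bounds $p_m$ from above. ∎

## V. CONCLUSIONS

Under the hypotheses of [1], the $O(1/t)$ rate of the ADMM flow does not pass to the unaveraged iterates, however large the fixed penalty is. In the plane, the error can exceed $k^{-p}$ infinitely often for any prescribed $p>1/2$ (Theorem 8). Keeping it that large at almost all iterations requires more dimensions, and the critical exponent with $m$ constraints is $\frac12+(1+o(1))\frac{\log m}{m}$ (Theorems 5 and 9). Among the Hölder classes for $\nabla g$, the rate of the flow is guaranteed exactly from $\nu=\sqrt5-2$ on (Theorems 6 and 8).

We have not determined $p_m$ for individual $m$, and our two bounds differ by $O(m^{-1}\log\log m)$. Our lower bound holds at every iteration for the residual, but only outside a set of density zero for the objective, because the primal coordinates in our examples oscillate through the minimizer. Whether this exceptional set can be removed without changing the asymptotic law remains open.
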